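# Linear Bandits under Any Gap-Adjusted Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with infinitely many arms in which the mean reward of each arm deviates from a linear model by at most ρ times that arm's suboptimality gap. Square-root regret was known only for $\rho=O(1/\sqrt d)$, where $d$ is the dimension. Liu, Yin and Wang conjectured that regret $\tilde O(\sqrt T/(1-\rho))$ is attainable for every $\rho<1$. We show that in every fixed dimension $d\ge2$ the minimax regret is

$$\tilde\Theta\Big(\min\big\{T,\ (1-\rho)^{-(d-1)/4}\sqrt T\big\}\Big).$$

Square-root regret is therefore attainable for every $\rho<1$, and the conjectured dependence on ρ holds exactly when $d\le5$. The upper bound allows the arm sets and the deviations to change adversarially. When the dimension grows, regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable if and only if $\rho=O(1/\sqrt d)$. We also show that Hölder and Matérn bandits keep their optimal regret exponents for every $\rho<1$. Our algorithm explores an arm only when the compensation a greedy agent would demand is at most the exploration bonus, a test that resembles an inequality in incentivized exploration.

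## I. Introduction

In a multi-armed bandit problem, a learner pulls one arm per round and observes a noisy reward. Its regret is the reward it loses relative to the best arm. When the arms are too numerous to try individually, the learner needs a model that transfers information between them. The standard choice is a linear model in $d$ features, which gives regret $\tilde O(d\sqrt T)$ however many arms there are [1].

This guarantee assumes that the model is correct. If the model can be wrong by ε at every arm, the worst-case regret grows linearly in $T$ [2]. In many applications, however, the errors are concentrated on the poor arms.

Consider an online store that hands out coupons to get its products tried. The best product needs no coupon and is rated honestly. An inferior product needs a large coupon, and the coupon inflates its rating. Chakraborty, Rege, Monteleoni and Chen [3] study this *reward drift* on infinite arm sets. They discretize the arms uniformly and control the drift through one inequality: the compensation paid for an arm never exceeds its exploration bonus.

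Errors proportional to a gap also appear in a separate literature that has no agents or payments. Liu, Yin and Wang [4] say that a model has *ρ-gap-adjusted misspecification* if its error at each arm is at most ρ times that arm's gap. They prove square-root regret for $\rho=O(1/(d\sqrt{\log T}))$ and conjecture that a new algorithm could achieve $\tilde O(\sqrt T/(1-\rho))$ for all $\rho<1$. Later algorithms reach $\rho=O(1/\sqrt d)$ [5], [6]. They stop there because least squares can amplify the model error by a factor $\sqrt d$. This leaves the question: *Is square-root regret possible on infinite arm sets for every $\rho<1$, and at what price?*

**Contributions.** **(1)** We give an algorithm with regret $\tilde O_d((1-\rho)^{-(d-1)/4}\sqrt T)$ for every $\rho<1$, even when an adaptive adversary chooses the arm sets and the errors (Theorem 1). **(2)** We prove a lower bound that matches up to a factor $O_d(\log T)$. The conjecture of [4] is thus true for $d\le5$ and false for $d\ge6$ (Corollary 1). **(3)** We show that polynomial dependence on $d$ is possible exactly when $\rho=O(1/\sqrt d)$, with no logarithmic slack in the threshold (Corollary 2). **(4)** We obtain the optimal regret exponents for Hölder and Matérn models for every $\rho<1$ (Theorem 2). Kernelized bandits were proposed as a further direction in [5]. All proofs are in the appendix.

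**Related Work.** The closest results are those of Liu, Tajdini, Wagenmaker and Wei [6] and Liu, Qiao, Yin, Bogunovic and Wang [5]. Both handle $\rho=O(1/\sqrt d)$ on a fixed arm set by phased elimination. The former also answer the question of [4] in high dimension, by showing that regret is linear once ρ is of order $\sqrt{\log T/d}$. That lower bound requires $d\gtrsim\log T$, so it does not decide what happens in a fixed dimension as $T$ grows.

Uniform misspecification is studied in [2], [7], and our lower bound uses their device of hiding the best arm in a low-rank near-identity matrix. Maran and Szepesvári [8] reduce the amplification of uniform errors for kernel bandits. Local polynomial models for Hölder bandits appear in [9].

From [3] we take uniform discretization, and our exploration test resembles that paper's comparison of compensation with bonus, which goes back to [10], [11]. Several other ingredients are borrowed:

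- The optimistic term in our weights comes from Feel-Good Thompson Sampling [12], and Lemma 5 is an information-ratio bound in the sense of [13].
- Choosing a forecast so that the bets against it cancel is defensive forecasting [14]. Appel and Kosoy [15] use betting to learn with set-valued hypotheses.
- Bounds on information ratios through Turán-type or pairwise separation arguments appear in [16] for logistic bandits and in [17] for convex bandits.
- The geometric estimates of Lemma 1 use classical arguments [18]–[21].

## II. Preliminaries

**Bandits with Changing Arm Sets.** In each round $t=1,\dots,T$, where $T\ge2$, the environment uses the past to choose a nonempty compact arm set $A_t$ and a mean function $\mu_t:A_t\to[-1,1]$. The learner sees $A_t$, pulls $a_t\in A_t$, and observes $r_t=\mu_t(a_t)+\xi_t$. Conditionally on everything up to and including the choice of $a_t$, the noise $\xi_t$ has mean zero and is 1-sub-Gaussian. Write

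$$\mu_t^*=\sup_{a\in A_t}\mu_t(a),\qquad \Delta_t(a)=\mu_t^*-\mu_t(a),\qquad \mathcal R_T=\sum_{t=1}^T\Delta_t(a_t).$$

All functions and tie-breaking rules are taken to be measurable. The letter $C$ denotes an absolute constant, and subscripts indicate what else a constant may depend on.

**Compensation.** Given estimates $\hat\mu_t$, a myopic agent prefers the greedy arm $g_t$. To pull $a$ instead, the agent demands $\hat\mu_t(g_t)-\hat\mu_t(a)$. In [3], the UCB rule ensures that this demand is at most the bonus of the pulled arm. We will impose a similar inequality as a test. No payment is actually made in our setting.

**Needle Numbers.** Let $0\le\rho<1$. Points $z_1,\dots,z_n\in\mathbb R^d$ are *ρ-needles* if there are affine functions $u_1,\dots,u_n$ with

$$u_i(z_i)=1,\qquad |u_i(z_j)|\le\rho\quad(j\ne i).$$

Let $\bar N(d,\rho)$ be the largest such $n$, and let $N(d,\rho)$ be the largest $n$ when the $u_i$ must be linear. Equivalently, $N(d,\rho)$ is the largest order of a matrix of rank at most $d$ with unit diagonal and off-diagonal entries in $[-\rho,\rho]$. Both numbers are nondecreasing in each argument, and

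$$N(d,\rho)\le\bar N(d,\rho)\le N(d+1,\rho).$$

For $\eta\in(0,1)$ we write

$$\rho_\eta=\frac{\rho+\eta}{1+\rho\eta},\qquad\text{so that}\qquad 1\pm\rho_\eta=\frac{(1\pm\rho)(1\pm\eta)}{1+\rho\eta}.\tag{1}$$

In particular, $\rho_\eta<1$ and $\rho_\eta\le\rho+\eta$.

## III. Problem Formulations

**Gap-Adjusted Misspecification with Linear Models.**

**Assumption 1.** Every $A_t$ lies in the Euclidean unit ball of $\mathbb R^d$. There is an unknown θ in that ball such that

$$|\mu_t(a)-\langle\theta,a\rangle|\le\rho\,\Delta_t(a)\qquad\text{for all }t\text{ and }a\in A_t.$$

Up to normalization, the setting of [4], [5] is the case where $A_t$ and $\mu_t$ do not depend on $t$. The function $\mu_t$ need not be continuous. Let $\mathcal R_T^*(d,\rho)$ denote the minimax expected regret under Assumption 1.

**Gap-Adjusted Misspecification with Smooth Models.** Let $\beta>0$ and $k=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H(\beta)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by 1, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant 1.

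**Assumption 2.** The arm set $A_t=A\subseteq[0,1]^d$ and the mean $\mu_t=\mu$ are fixed. There is an unknown $h\in\mathcal H(\beta)$ with $|\mu(a)-h(a)|\le\rho\,\Delta(a)$ for all $a\in A$.

**A Common Form.** We reduce both problems to a piecewise linear one with a tolerance $\varepsilon\in(0,1/2]$.

**Assumption 3.** The learner knows closed cells $S_1,\dots,S_m$, each of which meets every $A_t$. It also knows continuous maps $\phi_c$ from $S_c$ to the unit ball of $\mathbb R^p$. There are an unknown index $c^*$ and an unknown $\theta^*$ in that ball such that, for every $t$, the supremum of $\mu_t$ on $A_t\cap S_{c^*}$ equals $\mu_t^*$, and

$$|\mu_t(a)-\langle\theta^*,\phi_{c^*}(a)\rangle|\le\rho\,\Delta_t(a)+\varepsilon\qquad\text{for all }a\in A_t\cap S_{c^*}.$$

Assumption 1 implies Assumption 3 with $m=1$, $p=d$, the identity feature map, and any ε.

## IV. Compensated Exploration with Uniform Discretization

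In this section we describe the algorithm under Assumption 3 and state its guarantees for the two formulations.

Let $\Theta_0$ be an ε-net of the unit ball of $\mathbb R^p$, contained in that ball, with $|\Theta_0|\le(3/\varepsilon)^p$. A *model* is a pair $w=(c,\theta)$ in $W=[m]\times\Theta_0$. It defines the function $h_w=\langle\theta,\phi_c(\cdot)\rangle$ on $S_c$. In round $t$ it recommends an arm and promises a value:

$$x_t(w)\in\arg\max_{a\in A_t\cap S_c}h_w(a),\qquad v_t(w)=h_w(x_t(w))\in[-1,1].$$

Because of the drift, a model predicts an interval of possible means for each arm. For $a\in A_t\cap S_c$, set

$$I_t(w,a)=\big\{y\in[-1,1]:\ |y-h_w(a)|\le\rho\,(v_t(w)-y)+4\varepsilon\big\}.\tag{2}$$

This is a closed interval containing $h_w(a)$. For $a\notin S_c$, set $I_t(w,a)=[-1,1]$. Let $\Pi_I(y)$ denote the point of an interval $I$ nearest to $y$.

The parameters are

$$\alpha=\frac1{40},\qquad \Gamma=\frac{504\,m\,\lceil\log_2(1/\varepsilon)\rceil\,\bar N(p,\rho_\eta)}{\eta^3},\qquad \lambda=\min\Big\{\alpha,\sqrt{\frac{\log|W|}{21\,\Gamma T}}\Big\}.$$

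Any upper bound on $\bar N(p,\rho_\eta)$, such as those of Lemma 1, may replace it here and in the guarantees.

---

**Algorithm 1: Compensated Exploration with Interval Models**

**Require:** cells, feature maps, ρ, η, ε, $T$. Let $q_1$ be uniform on $W$.

For $t=1,\dots,T$:

1. Observe $A_t$ and form $X_t=\{x_t(w):w\in W\}$.
2. For each $a\in X_t$, let $\hat\mu_t(a)$ be a solution $y\in[-2,1]$ of
$$\sum_w q_t(w)\big(\Pi_{I_t(w,a)}(y)-y\big)=\lambda/\alpha.$$
Put $e_t(w,a)=\Pi_{I_t(w,a)}(\hat\mu_t(a))-\hat\mu_t(a)$.
3. Find the greedy arm $g_t\in\arg\max_{a\in X_t}\hat\mu_t(a)$.
4. For each model, compute its compensation and its bonus:
$$\kappa_t(w)=\hat\mu_t(g_t)-\hat\mu_t(x_t(w)),\qquad D_t(w)=v_t(w)-\hat\mu_t(x_t(w)).$$
5. Draw $w_t\sim q_t$. Pull $a_t=x_t(w_t)$ if $\kappa_t(w_t)\le D_t(w_t)$. Otherwise pull $a_t=g_t$.
6. Observe $r_t$ and set $q_{t+1}(w)\propto q_t(w)\exp(Z_t(w))$, where
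$$Z_t(w)=\alpha\,e_t(w,a_t)\big(r_t-\hat\mu_t(a_t)-e_t(w,a_t)\big)+\lambda\big(v_t(w)-r_t\big).$$

---

The equation in line 2 has a solution. Its left side is continuous in $y$, is at least $1\ge\lambda/\alpha$ at $y=-2$, and is at most 0 at $y=1$. The number $e_t(w,a)$ is the amount by which model $w$ disputes the estimate at arm $a$. It is zero whenever the estimate could be explained by drift.

Lines 3–5 follow a sampled model only if its bonus covers its compensation. Line 6 rewards models whose disputes are confirmed by the data, and models that promise high values. The estimate $\hat\mu_t$ is formed separately at each arm and need not be linear, so no least-squares extrapolation takes place.

The test in line 5 is what controls the drift. Among models that pass it with comparable bonuses, the compensations fall into $O(1/\eta)$ groups of nearly equal values. If no model in such a group significantly disputes the estimate at another's arm, their arms are $\rho_\eta$-needles. There can be only $\bar N(p,\rho_\eta)$ needles, so large bonuses force informative disputes.

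**Linear Models.**

**Theorem 1.** *Let Assumption 1 hold with $\rho<1$, and let $\eta\in(0,1)$. Algorithm 1 with $\varepsilon=\eta(1-\rho)/(2T)$ satisfies*

$$\mathbb E[\mathcal R_T]\le C\,\eta^{-3/2}\sqrt{d\,\bar N(d,\rho_\eta)\,T}\ \log\frac{6T}{\eta(1-\rho)}.\tag{3}$$

*In particular, for $\eta=1/2$,*

$$\mathbb E[\mathcal R_T]\le C_d\,(1-\rho)^{-(d-1)/4}\sqrt T\,\log\frac{T}{1-\rho}.\tag{4}$$

These bounds do not depend on the number of arms or on the shape of the arm sets.

**Smooth Models.** Here we cover $[0,1]^d$ by cubes of side $\psi\approx T^{-1/(d+2\beta)}$ and use the monomials of degree at most $k$ as features on each cube.

**Theorem 2.** *Let Assumption 2 hold with $\rho<1$. Algorithm 1, run on this discretization, satisfies*

$$\mathbb E[\mathcal R_T]\le C_{d,\beta,\rho}\ T^{\frac{d+\beta}{d+2\beta}}\log T.$$

The exponent is optimal already for $\rho=0$ (see [9]). At $\beta=1$ it is the Lipschitz exponent $(d+1)/(d+2)$ of [3]. The new case is $\beta>1$, where the learner benefits from the higher smoothness of $h$ although μ itself may be discontinuous.

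The reproducing kernel Hilbert space of the Matérn-ν kernel is norm-equivalent to the Sobolev space $H^{\nu+d/2}$. Its unit ball therefore lies in a constant multiple of $\mathcal H(\beta)$ for every non-integer $\beta\le\nu$. For non-integer ν, Theorem 2 gives regret $O(T^{(d+\nu)/(d+2\nu)}\log T)$ for every $\rho<1$, which matches the well-specified lower bound of [22] up to the logarithm. For integer ν, the exponent increases by an arbitrarily small amount.

## V. Lower Bounds and Adaptiveness

Gap-adjusted errors can erase all the information that needles carry about one another. What remains is an unstructured bandit with one arm per needle.

**Theorem 3.** *For $d\ge2$ and $\rho<1$,*

$$\mathcal R_T^*(d,\rho)\ge\tfrac18\min\big\{\sqrt{N(d,\rho)\,T},\ T/d\big\}.$$

*For $\rho=1$, we have $\mathcal R_T^*(d,1)\ge T/8$. Both bounds hold with a fixed finite arm set, a fixed mean function with a unique best arm, and Gaussian noise.*

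In a fixed dimension, the upper and lower bounds match.

**Corollary 1.** *For each $d\ge2$ there are $c_d,C_d>0$ such that, for all $\rho\in[0,1)$ and $T\ge2$,*

$$c_d\ \le\ \frac{\mathcal R_T^*(d,\rho)}{\min\{T,\ (1-\rho)^{-(d-1)/4}\sqrt T\}}\ \le\ C_d\log T.$$

The hard instances belong to the original model of [4], so the corollary holds in that model too. The conjectured bound $\tilde O(\sqrt T/(1-\rho))$ is thus valid for $d\le5$. Taking $T=\lceil(1-\rho)^{-(d-1)/2}\rceil$ and $\rho\to1$ shows that it fails for every $d\ge6$, even with an arbitrary constant depending on $d$.

For a constant $\rho\in(0,1)$ and growing $d$, both needle numbers are $e^{\Theta(d)}$ by Lemma 1. The next result locates the boundary of polynomial dependence.

**Corollary 2.** *Let $\rho_d\in[0,1)$ be any sequence. There is a constant $k$ with $\mathcal R_T^*(d,\rho_d)\le(d\log T)^k\sqrt T$ for all $d,T\ge3$ if and only if $\rho_d=O(1/\sqrt d)$.*

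Algorithm 1 needs only an upper bound on ρ. If none is available, it can be run with the value $1-1/\log T$. By (4), for every fixed $\rho<1$ and all sufficiently large $T$, its regret is then $O_d(\sqrt T(\log T)^{(d+3)/4})$. We do not know whether the rate of Corollary 1 can be attained for all ρ simultaneously.

## VI. Conclusion

We determined the minimax regret of linear bandits under gap-adjusted misspecification in every fixed dimension, up to one logarithmic factor. Square-root regret persists throughout $\rho<1$, at the price $(1-\rho)^{-(d-1)/4}$, and smooth models keep their optimal exponents over the same range.

The results concern expected regret and do not address computational efficiency. Algorithm 1 maintains $(T/(1-\rho))^{O(d)}$ weights. For $\rho\le1/(16\sqrt d)$ on a fixed arm set, phased elimination [5] is faster and has a better power of $d$. Efficient algorithms for large ρ and extensions to reinforcement learning remain open.

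## Appendix A. Background and Notation

### A.1 Summary of Notation

| Symbol | Meaning |
|---|---|
| $N,\ \bar N$ | Linear and affine needle numbers |
| $W,\ q_t$ | Finite set of models and their weights |
| $x_t(w),\ v_t(w)$ | Arm recommended and value promised by model $w$ |
| $I_t(w,a)$ | Means that model $w$ allows at arm $a$ |
| $\hat\mu_t,\ g_t$ | Estimate and greedy arm |
| $e_t(w,a)$ | Signed distance from $\hat\mu_t(a)$ to $I_t(w,a)$ |
| $\kappa_t(w),\ D_t(w)$ | Compensation and bonus |

### A.2 Technical Lemmas

We use two standard facts about convex bodies. Surface area is monotone under inclusion. By John's theorem, every convex body in $\mathbb R^k$ has an affine image $P$ with $\mathbb B\subseteq P\subseteq k\mathbb B$, where $\mathbb B$ is the unit ball.

**Lemma 1 (Counting needles).** *Let $d\ge2$ and $0\le\rho<1$.*

*(a) $\bar N(d,\rho)\le2d(d+2)^{d-1}(1-\rho)^{-(d-1)/2}$.*

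*(b) $(1-\rho^2)^{-(d-1)/2}\le N(d,\rho)\le\big(1+\frac2{1-\rho}\big)^d$.*

*(c) If $0<\rho\le1/4$, then $N(d,\rho)\le\rho^{-2\lceil12\rho^2d\rceil}$.*

*(d) If $Q$ is prime and $0\le\ell<Q$ is an integer, then $N(Q^2,\ell/Q)\ge Q^{\ell+1}$.*

*Proof.* (a) We follow [18], [19]. Take $n\ge2$ needles and work in their affine hull, of dimension $k\le d$. After an affine change of coordinates, their convex hull $P$ satisfies $\mathbb B\subseteq P\subseteq k\mathbb B$.

Each $u_i$ is nonconstant and satisfies $|u_i|\le1$ on $P$, so $0<\|\nabla u_i\|\le1$. The vector $\nu_i=\nabla u_i/\|\nabla u_i\|$ is an outer unit normal of $P$ at $z_i$, and $\langle\nu_i,z_i-z_j\rangle\ge1-\rho$ for $j\ne i$. The points $y_i=z_i+\nu_i$ are therefore at distance exactly 1 from $P$, and

$$\|y_i-y_j\|^2\ge2\langle z_i-z_j,\nu_i-\nu_j\rangle\ge4(1-\rho).$$

Put $r=\sqrt{1-\rho}$. The open balls of radius $r$ around the $y_i$ are disjoint. They lie in the shell $\{y:|\mathrm{dist}(y,P)-1|<r\}$, whose volume is

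$$\int_{1-r}^{1+r}\mathrm{area}\big(\partial(P+s\mathbb B)\big)\,ds\le2r\cdot k(k+2)^{k-1}\mathrm{vol}(\mathbb B).$$

Hence $n\le2k(k+2)^{k-1}r^{-(k-1)}$, and this bound is increasing in $k$.

(b) The rows of an admissible $n\times n$ matrix lie in the unit ball of a subspace of $\ell_\infty^n$ of dimension at most $d$. They are $(1-\rho)$-separated, so comparing volumes gives the upper bound.

For the lower bound, take a maximal family of unit vectors $z_1,\dots,z_n$ with $|\langle z_i,z_j\rangle|\le\rho$ for $i\ne j$. By maximality, the $2n$ caps $\{z:\pm\langle z,z_i\rangle\ge\rho\}$ cover the unit sphere. The convex hull of each cap lies in the half-ball of radius $\sqrt{1-\rho^2}$ that has the same base. So each cap occupies at most a fraction $\frac12(1-\rho^2)^{(d-1)/2}$ of the sphere, and the bound follows.

(c) We follow [20]. Let $k=\lceil12\rho^2d\rceil$, so that $1\le k\le d$. The entrywise $k$-th power of an admissible $n\times n$ matrix has rank at most

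$$\binom{d+k-1}{k}\le(2\mathrm ed/k)^k\le(2\rho^2)^{-k}=:R.$$

Every real square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. Therefore $n^2\le R(n+n^2\rho^{2k})\le Rn+n^2/2$, which gives $n\le2R\le\rho^{-2k}$.

(d) As in [21], consider the graphs of the $Q^{\ell+1}$ polynomials of degree at most ℓ over $\mathbb F_Q$. They are $Q$-element subsets of $\mathbb F_Q^2$, and any two share at most ℓ points. The Gram matrix of their normalized indicator vectors is admissible. ∎

**Lemma 2 (Motzkin–Straus [23]).** *Let $\sim$ be a symmetric, reflexive relation on a finite set $B$. Suppose every subset whose distinct elements are pairwise unrelated has size at most $n$. Then, for all weights $q\ge0$,*

$$\sum_{(w,w'):\,w\sim w'}q(w)q(w')\ge\frac{q(B)^2}{n}.$$

*Proof.* Normalize to $q(B)=1$, and choose a minimizer of the left side with smallest support. Suppose two distinct related elements are in the support. The left side is an affine function of the mass moved between them, so one of them can be emptied without increasing it. This contradicts the choice of support. The support is thus pairwise unrelated, and the left side equals $\sum_wq(w)^2\ge1/n$. ∎

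## Appendix B. Proofs

### B.1 Analysis of Algorithm 1

Throughout this subsection, Assumption 3 holds with $\rho<1$. Let $\mathbb E_t$ denote expectation conditional on the past and on $(A_t,\mu_t)$. Define

$$\bar v_t=\sum_wq_t(w)v_t(w),\qquad V_t=\mathbb E_t\Big[\sum_wq_t(w)\,e_t(w,a_t)^2\Big],\qquad \varepsilon_0=\frac{12\varepsilon}{\eta(1-\rho)}.$$

Since $\hat\mu_t\in[-2,1]$, we have $|e_t(w,a)|\le3$ and $D_t(w)\le3$.

Let $w^*$ consist of $c^*$ and a point of $\Theta_0$ within distance ε of $\theta^*$. The first lemma shows that the score of $w^*$ grows with the regret.

**Lemma 3 (Score of the true model).** $\mathbb E_t[Z_t(w^*)]\ge\lambda\big(\mathbb E_t[\Delta_t(a_t)]-2\varepsilon\big)$.

*Proof.* On $A_t\cap S_{c^*}$ we have $|\mu_t-h_{w^*}|\le\rho\Delta_t+2\varepsilon$. Equivalently,

$$\mu_t^*-(1+\rho)\Delta_t-2\varepsilon\ \le\ h_{w^*}\ \le\ \mu_t^*-(1-\rho)\Delta_t+2\varepsilon.$$

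The infimum of $\Delta_t$ on this set is zero, so $|v_t(w^*)-\mu_t^*|\le2\varepsilon$. It follows that

$$|\mu_t-h_{w^*}|\le\rho\,(v_t(w^*)-\mu_t)+4\varepsilon\quad\text{on }A_t\cap S_{c^*}.$$

Thus $\mu_t(a)\in I_t(w^*,a)$ for every $a\in A_t$, trivially so outside the cell.

For any closed interval $I$, any $z\in I$ and any $y$, we have $(\Pi_I(y)-y)(z-\Pi_I(y))\ge0$. Apply this with $y=\hat\mu_t(a_t)$ and $z=\mu_t(a_t)$. It shows that the first term of $Z_t(w^*)$ has nonnegative mean given $a_t$. The second term has conditional mean $\lambda(v_t(w^*)-\mu_t(a_t))\ge\lambda(\Delta_t(a_t)-2\varepsilon)$. ∎

The next lemma bounds the growth of the total weight. The unknown mean cancels because of line 2.

**Lemma 4 (Growth of the total weight).**

$$\mathbb E_t\Big[\log\sum_wq_t(w)\exp(Z_t(w))\Big]\le\lambda\big(\bar v_t-\mathbb E_t[\hat\mu_t(a_t)]\big)-\frac{V_t}{80}+19\lambda^2.$$

*Proof.* Condition also on $a_t=a$, and abbreviate $\mu=\mu_t(a)$, $\hat\mu=\hat\mu_t(a)$, $e_w=e_t(w,a)$ and $v_w=v_t(w)$. Then

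$$Z_t(w)=\alpha e_w(\mu-\hat\mu-e_w)+\lambda(v_w-\mu)+(\alpha e_w-\lambda)\xi_t.$$

The noise is sub-Gaussian and $(\alpha e_w-\lambda)^2/2\le\alpha^2e_w^2+\lambda^2$. So the conditional mean of $\exp(Z_t(w))$ is at most $\exp(Y_w)$, where

$$Y_w=\alpha e_w(\mu-\hat\mu-e_w)+\lambda(v_w-\mu)+\alpha^2e_w^2+\lambda^2.$$

The numbers μ, $v_w$ and $\hat\mu+e_w$ all lie in $[-1,1]$. Hence $|Y_w|\le3\alpha|e_w|+3\lambda\le1$ and $Y_w^2\le18\alpha^2e_w^2+18\lambda^2$. Using $\exp(Y)\le1+Y+Y^2$ for $|Y|\le1$, together with $19\alpha\le1/2$, we obtain

$$\exp(Y_w)-1\le\alpha e_w(\mu-\hat\mu)+\lambda(v_w-\mu)-\frac\alpha2e_w^2+19\lambda^2.$$

Line 2 gives $\alpha\sum_wq_t(w)e_w=\lambda$. Averaging over $w$ therefore yields

$$\sum_wq_t(w)\exp(Y_w)-1\le\lambda(\bar v_t-\hat\mu)-\frac1{80}\sum_wq_t(w)e_w^2+19\lambda^2.$$

Apply $\log x\le x-1$ and average over $a_t$. ∎

The main step uses the compensation test to bound the promised gain by the size of the disputes.

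**Lemma 5 (Bonuses force disputes).** $\bar v_t-\mathbb E_t[\hat\mu_t(a_t)]\le\varepsilon_0+\sqrt{\Gamma V_t}$.

*Proof.* We drop the index $t$ and write $n=\bar N(p,\rho_\eta)$ and $L=\lceil\log_2(1/\varepsilon)\rceil$.

**Step 1: Only large, compensated bonuses matter.** If $w$ is drawn and fails the test in line 5, then $v(w)-\hat\mu(a_t)=D(w)-\kappa(w)<0$. If it passes, this difference equals $D(w)$. Let

$$U=\{w:\ \kappa(w)\le D(w),\ D(w)>\varepsilon_0\}.$$

Then

$$\bar v-\mathbb E_t[\hat\mu(a_t)]\le\varepsilon_0+\sum_{w\in U}q(w)D(w).\tag{5}$$

**Step 2: Grouping by compensation.** Group the models of $U$ by their cell, and by the scale $s=2^j\varepsilon_0$ for which $D(w)\in(s,2s]$. Since $D\le3<2^L\varepsilon_0$, there are at most $L$ scales.

At scale $s$, the test guarantees $\kappa(w)\in[0,2s]$. Split this range into $\lceil6/\eta\rceil\le7/\eta$ intervals of length at most $\eta s/3$. This partitions $U$ into at most $7mL/\eta$ groups. Within a group, all models share a cell $S_c$ and a scale $s$, and their compensations differ by at most $\eta s/3$.

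**Step 3: Undisputed arms are needles.** Fix a group $B$. For $w=(c,\theta)\in B$, define a point of $\mathbb R^p$ and an affine function by

$$z_w=\phi_c(x(w)),\qquad u_w(z)=1-\frac{v(w)-\langle\theta,z\rangle}{(1+\rho\eta)D(w)}.$$

Then $u_w(z_w)=1$. We claim that, for all $w,w'\in B$,

$$|e(w,x(w'))|\le\eta s/3\quad\Longrightarrow\quad|u_w(z_{w'})|\le\rho_\eta.\tag{6}$$

Let $y=\hat\mu(x(w'))+e(w,x(w'))$, which belongs to $I(w,x(w'))$. By the definitions in line 4,

$$v(w)-y=D(w)+\kappa(w')-\kappa(w)-e(w,x(w')).$$

Since $s<D(w)$, this quantity lies between $(1-2\eta/3)D(w)$ and $(1+2\eta/3)D(w)$. The arm $x(w')$ lies in the cell of $w$, so (2) gives

$$(1-\rho)(v(w)-y)-4\varepsilon\ \le\ v(w)-h_w(x(w'))\ \le\ (1+\rho)(v(w)-y)+4\varepsilon.$$

Moreover, $4\varepsilon=\eta(1-\rho)\varepsilon_0/3\le\eta(1-\rho)D(w)/3$. Combining these bounds,

$$(1-\rho)(1-\eta)\ \le\ \frac{v(w)-h_w(x(w'))}{D(w)}\ \le\ (1+\rho)(1+\eta).$$

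Dividing by $1+\rho\eta$ and applying (1) proves (6).

**Step 4: Counting disputes.** For $w,w'\in B$, write $w\sim w'$ if

$$\max\{|e(w,x(w'))|,\ |e(w',x(w))|\}>\eta s/3.$$

This relation is symmetric. It is reflexive by (6), because $u_w(z_w)=1>\rho_\eta$. Also by (6), pairwise unrelated models give $\rho_\eta$-needles in $\mathbb R^p$, so there are at most $n$ of them. Symmetrizing the sum and applying Lemma 2,

$$V_B:=\sum_{w,w'\in B}q(w)q(w')\,e(w,x(w'))^2\ \ge\ \frac12\Big(\frac{\eta s}3\Big)^2\frac{q(B)^2}{n}.$$

Consequently,

$$\sum_{w\in B}q(w)D(w)\le2s\,q(B)\le\sqrt{72\,nV_B}\,/\eta.$$

**Step 5: Summing over groups.** Whenever $w'\in U$ is drawn, the algorithm pulls $x(w')$. Hence $\sum_BV_B\le V_t$. By the Cauchy–Schwarz inequality,

$$\sum_{w\in U}q(w)D(w)\le\sqrt{\frac{72n}{\eta^2}\cdot\frac{7mL}{\eta}\cdot V_t}=\sqrt{\Gamma V_t}.$$

Substituting into (5) completes the proof. ∎

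**Proposition 1.** *Under Assumption 3, Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_T]\le C\eta^{-3/2}\sqrt{m\,p\,\bar N(p,\rho_\eta)\,T}\,\log\frac{3m}{\varepsilon}+\frac{14\,\varepsilon T}{\eta(1-\rho)}.$$

*Proof.* For every $V\ge0$ we have $\lambda\sqrt{\Gamma V}-V/80\le20\Gamma\lambda^2$. Since $\Gamma\ge19$, Lemmas 4 and 5 give

$$\mathbb E_t\Big[\log\sum_wq_t(w)\exp(Z_t(w))\Big]\le\lambda\varepsilon_0+21\Gamma\lambda^2.$$

Unrolling the update and using $q_{T+1}(w^*)\le1$,

$$\sum_{t=1}^TZ_t(w^*)\le\log|W|+\sum_{t=1}^T\log\sum_wq_t(w)\exp(Z_t(w)).$$

Take expectations, apply Lemma 3, and divide by λ:

$$\mathbb E[\mathcal R_T]\le\frac{\log|W|}{\lambda}+21\Gamma\lambda T+(\varepsilon_0+2\varepsilon)T.$$

By the choice of λ, the right side is at most

$$2\sqrt{21\Gamma T\log|W|}+40\log|W|+\frac{14\varepsilon T}{\eta(1-\rho)}.$$

Since $\mathcal R_T\le2T$ always, the middle term may be replaced by $\min\{2T,40\log|W|\}\le\sqrt{80T\log|W|}$. Substituting the value of Γ and $\log|W|\le p\log(3m/\varepsilon)$ finishes the proof. ∎

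### B.2 Analysis of Theorem 1 (Linear Models)

Apply Proposition 1 with $m=1$, $p=d$ and $\varepsilon=\eta(1-\rho)/(2T)$. The last term equals 7 and is absorbed into the first, which gives (3).

For $\eta=1/2$, equation (1) gives $1-\rho_\eta=(1-\rho)/(2+\rho)\ge(1-\rho)/3$. By Lemma 1(a), whose proof also covers $d=1$, we have $\bar N(d,\rho_\eta)\le C_d(1-\rho)^{-(d-1)/2}$. This proves (4). ∎

### B.3 Analysis of Theorem 2 (Smooth Models)

Let $1/\psi=\lceil T^{1/(d+2\beta)}\rceil$. Divide $[0,1]^d$ into closed cubes of side ψ and keep those that meet $A$, so that $m\le\psi^{-d}$. There are finitely many cubes, so on one of them, $S_{c^*}$, the supremum of μ equals $\mu^*$.

Let $o_c$ be the center of $S_c$, let $p=\binom{d+k}{k}$, and use the features

$$\phi_c(a)=p^{-1/2}\big((a-o_c)^j\big)_{|j|\le k},$$

where $j$ ranges over multi-indices. These have norm at most 1. By Taylor's theorem, the vector $\theta=\sqrt p\,\big(\partial^jh(o_{c^*})/j!\big)_{|j|\le k}$ satisfies

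$$\|\theta\|\le p,\qquad |h(a)-\langle\theta,\phi_{c^*}(a)\rangle|\le C_{d,\beta}\,\psi^\beta\quad\text{on }S_{c^*}.$$

Divide all rewards by $p$. The means remain in $[-1,1]$ and the noise remains 1-sub-Gaussian. Assumption 3 then holds with $\theta^*=\theta/p$ and $\varepsilon=C_{d,\beta}\psi^\beta$. We may assume $\varepsilon\le1/2$, since otherwise $T$ is bounded in terms of $d$ and β. Proposition 1 with $\eta=1/2$ gives

$$\mathbb E[\mathcal R_T]\le C_{d,\beta,\rho}\big(\sqrt{\psi^{-d}T}\,\log T+\psi^\beta T\big).$$

Both $\sqrt{\psi^{-d}T}$ and $\psi^\beta T$ are $O_d(T^{(d+\beta)/(d+2\beta)})$. ∎

### B.4 Analysis of Theorem 3 (Lower Bound)

**Step 1: The arm set.** Let $n=N(d,\rho)\ge2$, and let $M$ be an admissible $n\times n$ matrix, of rank $k\le d$. Choose rows $i_1,\dots,i_k$ that span a parallelepiped of maximal volume. By Cramer's rule,

$$M_{ij}=\sum_{l=1}^kc_{il}M_{i_lj}\qquad\text{with }|c_{il}|\le1.$$

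Set $z_j=d^{-1/2}(M_{i_lj})_{l\le k}$ and $\theta_i=d^{1/2}(c_{il})_{l\le k}$, padded with zeros to lie in $\mathbb R^d$. Then $\|z_j\|\le1$, $\|\theta_i\|\le d$ and $\langle\theta_i,z_j\rangle=M_{ij}$. The $z_j$ are distinct because $\rho<1$. They form the arm set.

**Step 2: The instances.** Let $\delta=\min\{\frac12\sqrt{n/T},\,1/d\}$. In instance $i$, arm $z_i$ has mean δ, every other arm has mean 0, and the noise is standard Gaussian.

The parameter $\delta\theta_i$ has norm at most 1. Its error is zero at $z_i$, and at any other arm $z_j$ it is $\delta|M_{ij}|\le\rho\delta=\rho\Delta(z_j)$. So Assumption 1 holds.

**Step 3: The regret.** Let $\mathbb E_0$ refer to the environment in which all means are zero, and let $n_i$ count the pulls of $z_i$. The Kullback–Leibler divergence of the law of the history in this environment from its law in instance $i$ is $\delta^2\mathbb E_0[n_i]/2$. By Pinsker's inequality,

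$$\mathbb E_i[n_i]\le\mathbb E_0[n_i]+\frac{T\delta}2\sqrt{\mathbb E_0[n_i]}.$$

Since $\sum_i\mathbb E_0[n_i]=T$, Jensen's inequality gives

$$\frac1n\sum_i\mathbb E_i[n_i]\le\frac Tn+\frac{T\delta}2\sqrt{\frac Tn}\le\frac{3T}4.$$

Some instance therefore has regret at least $\delta T/4\ge\frac18\min\{\sqrt{nT},T/d\}$.

**Step 4: The case $\rho=1$.** Take $n=T$ arms $z_j=(1/2,\,j/(2T),0,\dots,0)$, the parameter $\theta=(1,0,\dots,0)$, and the same means with $\delta=1/2$. In each instance, the model error at every arm equals its gap. Step 3 gives regret at least $T/8$. ∎

### B.5 Analysis of the Corollaries

**Corollary 1.** By Lemma 1(b), $N(d,\rho)\ge(2(1-\rho))^{-(d-1)/2}$, so Theorem 3 gives the lower bound.

For the upper bound, if $(1-\rho)^{-(d-1)/4}\ge\sqrt T$, use $\mathcal R_T\le2T$. Otherwise $1/(1-\rho)\le T^2$, and the logarithm in (4) is at most $3\log T$. ∎

**Corollary 2.** Suppose $\rho_d\le K/\sqrt d$ for all $d$. Take $\eta=1/\sqrt d$ and put $\sigma=(K+1)/\sqrt d$, so that $(\rho_d)_\eta\le\sigma$. For large $d$ we have $\sigma\le1/4$, and Lemma 1(c) gives

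$$\bar N(d,(\rho_d)_\eta)\le N(d+1,\sigma)\le d^{\lceil24(K+1)^2\rceil}.$$

Then (3) has the required form. Corollary 1 covers the finitely many remaining dimensions.

Conversely, suppose $\rho_d\sqrt d$ is unbounded. Fix a positive integer $k$ and put $\ell=4k+4$. By Bertrand's postulate, for every $d\ge4$ there is a prime $Q\in[\sqrt d/2,\sqrt d]$. For infinitely many $d$ it satisfies $\ell/Q\le\rho_d$, and then Lemma 1(d) gives

$$N(d,\rho_d)\ge n:=(d/4)^{\ell/2}.$$

Take $T=\lceil d^2n\rceil$, so that $T/d\ge\sqrt{nT}$. Theorem 3 yields

$$\mathcal R_T^*(d,\rho_d)\ge\tfrac18(d/4)^{k+1}\sqrt T.$$

Since $\log T=O_k(\log d)$, this exceeds $(d\log T)^k\sqrt T$ for all sufficiently large such $d$. ∎
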